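# Minimax Limits of Regression Utilizing Several External Datasets Near a Convex Quadratic Surface

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A regression study usually has an internal dataset of modest size $n$, which records a response $Y$ and a vector $U$ of $p$ covariates. Much larger external datasets may record $Y$ with only some of the covariates. For parametric models, [5] showed how to use such sources through constraints. Dai and Shao [7] carried this idea to kernel regression, with one external dataset and, in their Section 9, with several. Their constraints reduce the constant in the asymptotic mean integrated squared error (MISE), while the rate remains $n^{-4/(4+p)}$.

We ask how much any estimator can gain from such datasets. We study the local minimax MISE, over functions with Lipschitz gradient, around a surface $u^\top Au$ with $A$ positive definite. The neighborhood has, up to a factor $n^{o(1)}$, the radius that internal data alone can resolve. The covariates are uniform on a cube, and the errors are independent of them with a known, regular law. There are $k$ sufficiently large external datasets, and the $i$th omits the $i$th covariate.

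The answer depends on the group $W$ generated by the reflections along the first $k$ coordinate axes that preserve $u^\top Au$.

- If $W$ is finite, the risk has order $(|W|n)^{-4/(4+p)}$. Up to constants, unlimited external data only multiply the internal sample size by $|W|$. If $W$ is infinite, the risk is $o(n^{-4/(4+p)})$.
- If $k=p=2$ and $W$ is infinite, the best attainable exponent of $1/n$ is $2/3+2/(9\nu)$, where $\nu$ is the irrationality exponent of a normalized angle determined by $A$. For almost every $A$, the rate improves from $n^{-2/3}$ to exactly $n^{-7/9+o(1)}$.
- If $k=p\ge3$, $A$ is irreducible and $W$ is infinite, the rate is $n^{-1+o(1)}$.

One constrained estimator, which does not use $A$, attains all the upper bounds. For these we require very large external samples, polynomial in $n$ for Laplace errors and exponential in a power of $n$ for normal errors. The lower bounds hold for all external sample sizes, and they carry over to wider models in which the design and error laws are unknown.

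The closest statistical work uses the whole distribution of unlinked responses. Monotone regression functions are recovered by deconvolution in [4] and [14], and [2] combines matched and unmatched samples in a linear model. Minimax bounds for linear regression with blockwise missing covariates are given in [15]. We know of no earlier minimax rates for the present problem.

Several of our tools come from geometry. After deconvolution, an external dataset gives the chord lengths of the sublevel sets of the regression function in one direction. Following chords from end to end, and building counterexamples on closed configurations of chords, are ideas from Hammer's X-ray problem [9]. A configuration arising from a finite reflection group is displayed in [10]. Chord dynamics and small divisors also occur in the Dirichlet problem for the wave equation [3, 11]. For $p\ge3$ we adapt the zigzag step of Kuperberg's Solovay–Kitaev algorithm [13] to nonlinear chord maps.

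Section 2 gives the estimator and the general result. Sections 3 and 4 treat $p=2$ and $p\ge3$. The theorems are proved in the Appendix, using lemmas collected in Section 6.

## 2 The Use of Several External Datasets

### 2.1 Methodology

Let $p\ge2$, $1\le k\le p$, $\Omega=[-1,1]^p$ and $Y=\mu(U)+\epsilon$. The internal dataset is an independent and identically distributed sample of size $n$ from $(Y,U)$. Let $X^{(i)}$ be $U$ without its $i$th component. For $i\le k$, the $i$th external dataset is a sample of size $m$ from $(Y,X^{(i)})$. All datasets are independent. We allow $m=\infty$, meaning that the law of each $(Y,X^{(i)})$ is given.

Let $\mathcal F$ be the class of $C^1$ functions $f$ on $\Omega$ such that $f$, $\nabla f$ and the Lipschitz constant of $\nabla f$ are bounded by $M$. Without external data, the minimax MISE over $\mathcal F$ has order $n^{-4/(4+p)}$ [16].

Suppose that $U$ is uniform and that $\epsilon$ is independent of $U$, with a known characteristic function $\varphi$ that never vanishes. For $\omega=(\omega_0,\omega_1)\in\mathbb R\times\mathbb R^{p-1}$, define
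$$H_i(f,\omega)=E\exp[\mathrm i\{\omega_0f(U)+\omega_1^\top X^{(i)}\}].$$
The external information gives the constraints
$$H_i(\mu,\omega)=E\exp[\mathrm i\{\omega_0Y+\omega_1^\top X^{(i)}\}]/\varphi(\omega_0).\tag{1}$$
Let $\widehat H_i(\omega)$ be the sample version of the right side of (1), or its exact value if $m=\infty$.

Split the internal sample into two halves. From the first half, compute the orthogonal series estimator $\widehat\mu_0$ on the functions that are piecewise affine on cubes with side of order $(\log n/n)^{1/(4+p)}$. Put $\zeta_n=C_0(\log n/n)^{2/(4+p)}$ with $C_0$ a large constant, and $L=n^{2p+2}$. Fix a finite $(2L^2)^{-1}$-net $\mathcal F_n\subset\mathcal F$ in the supremum norm.

In the first step, we form the set $\mathcal C$ of all $f\in\mathcal F_n$ such that $\|f-\widehat\mu_0\|_\infty\le\zeta_n$ and
$$|H_i(f,\omega)-\widehat H_i(\omega)|\le1/L\quad\text{for } i\le k,\ \ \omega\in\tfrac{\pi}{4M}\mathbb Z^p,\ \ \|\omega\|_\infty\le L.\tag{2}$$

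In the second step, let $\mathcal C_s$ be a maximal $s$-separated subset of $\mathcal C$ in the supremum norm. Let $\widehat s$ be the smallest $s\in\{2^jn^{-1/2}:j=0,1,\dots\}$ with $\log|\mathcal C_s|\le ns^2$. The estimator $\widehat\mu$ is the least squares fit over $\mathcal C_{\widehat s}$ to the second half of the internal sample. If $\mathcal C$ is empty, put $\widehat\mu=0$. This estimator serves to locate the statistical limit, and we do not claim that it can be computed efficiently.

### 2.2 Asymptotic Theory

Write $\mu_A(u)=u^\top Au$, $\|f\|_2^2=E\{f(U)^2\}$, and
$$\mathcal F(A,\eta)=\{f\in\mathcal F:\|f-\mu_A\|_\infty\le\eta\}.$$
For a sequence $\eta_n$, the local minimax risk is
$$R_n=\inf_{\check\mu}\ \sup_{\mu\in\mathcal F(A,\eta_n)}E\|\check\mu-\mu\|_2^2,$$
where $\check\mu$ may use all the datasets and may depend on $A$. Let $\widehat R_n\ge R_n$ be the same supremum for $\widehat\mu$.

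With $e_i$ the $i$th coordinate vector, put
$$t_i(u)=(Au)_i/A_{ii},\qquad T_iu=u-2t_i(u)e_i.$$
The reflection $T_i$ preserves $\mu_A$ and changes only the $i$th coordinate. Its mirror is the hyperplane $\{t_i=0\}$. Let $W$ be the group generated by $T_1,\dots,T_k$.

**Theorem 2.1.** *Assume the following conditions.*

*(A1) $U$ is uniform on $\Omega$, and $\epsilon$ is independent of $U$ with a known law.*

*(A2) $E\epsilon=0$, $Ee^{c|\epsilon|}<\infty$ for some $c>0$, and $\varphi$ has no real zero. The Kullback–Leibler divergence between the laws of $\epsilon$ and $\epsilon+t$ is at most a constant times $t^2$.*

*(A3) $A$ is symmetric with eigenvalues in $[1/\lambda,\lambda]$, and $M$ exceeds a constant $M_0(p,\lambda)\ge1$.*

*(A4) $\eta_n\ge n^{-2/(4+p)}$ and $\eta_n=n^{-2/(4+p)+o(1)}$.*

*(A5) $nL^2/\min_{|t|\le L}|\varphi(t)|^2\le m\le\infty$.*

*Then there are positive constants $c$ and $C$, depending only on $p,\lambda,M$ and the error law, such that*
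$$c|W|^{-\frac4{4+p}}\le\liminf_{n\to\infty}n^{\frac4{4+p}}R_n\le\limsup_{n\to\infty}n^{\frac4{4+p}}\widehat R_n\le C|W|^{-\frac4{4+p}},$$
*where the outer terms are zero if $W$ is infinite. The lower bound holds for every $m$.*

Normal and Laplace errors satisfy (A2). When $k=p$ and $m=\infty$, the law of $(Y,X)$ is known for every proper sub-vector $X$ of $U$. The lower bound then applies to any collection of external datasets or summaries from the same population, provided each omits at least one covariate.

**Example 2.1** (One dataset, or an additive surface). If $k=1$, then $|W|=2$ for every $A$, so no use of a single external dataset improves the rate in [7] on these neighborhoods. If $A$ is diagonal, then $|W|=2^k$, and even all $p$ datasets leave the rate unchanged.

## 3 The Case of Two Covariates

Let $k=p=2$, and define $\alpha\in(0,1)$ by
$$\cos(\pi\alpha)=A_{12}/\sqrt{A_{11}A_{22}}.$$
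In the inner product defined by $A$, the map $T_2T_1$ is a rotation through $\pm2\pi\alpha$. If $\alpha=a/b$ in lowest terms, then $|W|=2b$, and Theorem 2.1 gives the order $(bn)^{-2/3}$.

For irrational $\alpha$, the irrationality exponent $\nu\in[2,\infty]$ is the supremum of the numbers $\nu'$ such that $|\alpha-a/b|\le b^{-\nu'}$ for infinitely many reduced fractions $a/b$. It equals 2 for almost every $\alpha$, and every value in $[2,\infty]$ occurs.

**Theorem 3.1.** *Assume (A1)–(A5), $k=p=2$, and that $\alpha$ is irrational. Then*
$$\limsup_{n\to\infty}\frac{\log R_n}{\log n}=\limsup_{n\to\infty}\frac{\log\widehat R_n}{\log n}=-\frac23-\frac2{9\nu}.$$
*If $\nu=2$, then both $R_n$ and $\widehat R_n$ are $n^{-7/9+o(1)}$.*

Thus every exponent in $[2/3,7/9]$ is optimal at some quadratic surface.

**Example 3.1** (An interaction term). Let $\mu_A(x,z)=x^2+\rho xz+z^2$ with $\rho$ rational and $|\rho|<2$, so that $\rho=2\cos\pi\alpha$. For $\rho\in\{0,\pm1\}$ the rate is $n^{-2/3}$. For every other such $\rho$, the number $\alpha$ is irrational, since $2\cos(\pi a/b)$ is an algebraic integer. Baker's bound for linear forms in logarithms [1, Theorem 3.1] then gives $|b\alpha-a|\ge b^{-C}$ for integers $a$ and $b\ge2$. Hence $\nu<\infty$, and the external data gain a power of $n$.

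## 4 The Case of Three or More Covariates

Call $A$ irreducible if the graph that joins $i$ and $j$ whenever $A_{ij}\ne0$ is connected.

**Theorem 4.1.** *Assume (A1)–(A5), $k=p\ge3$, that $A$ is irreducible, and that $W$ is infinite. Then, for some $c>0$ and all large $n$,*
$$c/n\le R_n\le\widehat R_n\le n^{-1+o(1)}.$$

For irreducible $A$ and $k=p\ge3$, the only possible exponents are therefore $4/(4+p)$ and 1. By the classification of finite reflection groups [6], the first occurs for only finitely many matrices with unit diagonal in each dimension.

**Example 4.1** (Neighboring interactions). Let $k=p\ge3$ and
$$\mu_A(u)=\sum_{i=1}^pu_i^2-\rho\sum_{i=1}^{p-1}u_iu_{i+1}.$$
At $\rho=0$ and $\rho=1$, the group has order $2^p$ and $(p+1)!$, respectively, so the rate is $n^{-4/(4+p)}$. At every rational $\rho\in(0,1)$, the product $T_2T_1$ has infinite order, so the rate is $n^{-1+o(1)}$.

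We do not determine the exact exponent for infinite groups outside Theorems 3.1 and 4.1, the smallest sufficient $m$, or the rates when the error law is unknown.

## 5 Appendix

### 5.1 Notation

Throughout, $n$ is large, $\eta=\eta_n+2\zeta_n$ and $\delta=1/n$. For a vector, $|u|=(u^\top Au)^{1/2}$. Distances, angles, balls and operator norms refer to this norm. Let $C_1=\sqrt{p\lambda}$ and $B_0=\{|u|\le C_1\}\supset\Omega$. A one-sided difference quotient with step $\sqrt\eta$ shows that
$$\nabla f(u)=2Au+O(\sqrt\eta)\quad\text{uniformly in }f\in\mathcal F(A,\eta),\ u\in\Omega.\tag{3}$$

Restrict a function to a full segment of $\Omega$ parallel to $e_i$, and take its increasing rearrangement on $[0,2]$. Two functions are *compatible* if these rearrangements differ by at most $\delta$, for every such segment and every $i\le k$.

A *chain* is a sequence $v_0,\dots,v_J$ with $J\ge0$, $v_j=T_{i_j}v_{j-1}$ and $i_j\le k$. Its *cost* is
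$$\sum_{j=1}^J\frac{\sqrt\eta}{|t_{i_j}(v_{j-1})|}.$$
The chain is *admissible* if its cost is at most a small constant $c_0=c_0(p,\lambda,M)$. Since $|t_i(v)|\le C|v|$, an admissible chain satisfies
$$J\le Cc_0|v_0|/\sqrt\eta.\tag{4}$$

Divide $\mathbb R^p$ into *cells*, which are cubes of side $1/\lceil\eta^{-1/2}\rceil$ aligned with $\Omega$. A collection $\mathcal S$ of cells is *determining* if, from the center of each cell of $\Omega$, some admissible chain ends in a cell of $\mathcal S$. Lemma 6.4 shows that in this case
$$\widehat R_n\le C\{\operatorname{vol}(\mathcal S)/n\}^{4/(4+p)}+C/n.\tag{5}$$

### 5.2 Proof of Theorem 2.1

For finite $W$, the lower bound is Lemma 6.5 with $A'=A$. Its volume condition holds for large $n$, because each element other than the identity fixes only a proper subspace.

For the upper bound, suppose first that $W$ is finite. Fix a word in the $T_i$ for each element of $W$. The corresponding chains from $v$ are all admissible unless $v$ is within $O(\sqrt\eta)$ of one of finitely many hyperplanes. Take $v^*$ with trivial stabilizer. The polyhedral cone
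$$\{v:|v-v^*|\le|v-wv^*|\text{ for all }w\in W\}$$
meets every orbit and occupies a fraction $1/|W|$ of $B_0$. The cells meeting this part of $B_0$, together with the cells of $\Omega$ having exceptional centers, are determining. Their volume is $\operatorname{vol}(B_0)/|W|+o(1)$, and (5) gives the result.

If $W$ is infinite, fix words for $D\ge2$ distinct elements. Outside an $O(\sqrt\eta)$-neighborhood of finitely many proper subspaces, the $D$ chains are admissible and end in distinct cells. Select each cell meeting $B_0$ independently with probability $(\log D)/D$. Then add every cell of $\Omega$ from whose center no admissible chain ends in a selected cell.

The result is determining, and a cell with a nonexceptional center is added with probability at most $1/D$. Some realization therefore has volume at most $C(1+\log D)/D+o(1)$. Apply (5), and let $n\to\infty$ and then $D\to\infty$. ∎

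### 5.3 Proof of Theorem 3.1

**Step 1: Upper bound.** Define
$$N=\min_{(l,a)\in\mathbb Z^2\setminus\{0\}}\max\{|l|,\ |l\alpha-a|/\eta\}.$$
Clearly $N\ge1$, and Minkowski's theorem gives $N\le\eta^{-1/2}$. We construct a determining collection of volume at most $C\log^3(1/\eta)/N$.

Put $\theta(v)=\min\{|t_1(v)|,|t_2(v)|\}$. Select each cell meeting $B_0$ independently, a cell with center $z$ having probability
$$P(z)=\min\left\{1,\frac{D\log(1/\eta)}{N|z|\theta(z)}\right\},$$
where $D$ is a large constant. The cells within $C\sqrt\eta$ of the two mirrors have volume $O(\sqrt\eta)=O(1/N)$. In polar coordinates, the integral of $1/\{|v|\theta(v)\}$ over the other cells is $O\{\log^2(1/\eta)\}$. The expected selected volume is thus at most $CD\log^3(1/\eta)/N$.

Fix the center $v_0$ of a cell of $\Omega$, and put $r=|v_0|$. Apply $T_1,T_2,T_1,\dots$, and let $v_0,\dots,v_J$ be the longest admissible initial chain. We claim that it visits a selected cell with probability at least $1-\eta$.

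We may assume that every visited cell has $P(z)<1$. Then $\theta(z)\ge c\sqrt\eta\log(1/\eta)$, so $\theta(z)\asymp\theta(v_j)$ and $|z|\asymp r$ for the cell containing $v_j$. Maximality of $J$ gives $\sum_{j=0}^J\sqrt\eta/\theta(v_j)>c_0$. Hence the sum of $P(z)$ over the visits, counted with multiplicity, is at least
$$\frac{cD\log(1/\eta)}{Nr\sqrt\eta}.\tag{6}$$

We now bound the multiplicities. For $j_0\in\{0,1\}$, the point $v_{j_0+2l}$ is $v_{j_0}$ rotated through $\pm2\pi l\alpha$. Visits of one parity to one cell thus give points $(l,l\alpha-a)$ of a lattice of covolume one, lying in a rectangle with sides $J$ and $C\sqrt\eta/r$. By (4), this rectangle has area less than one when $c_0$ is small. A nondegenerate lattice triangle has area at least $1/2$, so the points are collinear.

After their second coordinates are divided by $\eta$, the points are $N$-separated in the maximum norm. Their number is therefore at most
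$$1+\frac1N\max\left\{J,\frac{C}{r\sqrt\eta}\right\}\le\frac{C'}{Nr\sqrt\eta}.$$
By (6), the sum of $P(z)$ over distinct visited cells is at least $c'D\log(1/\eta)$. The claim follows for large $D$.

Add each cell of $\Omega$ whose chain misses the selection. This adds expected volume $O(\eta)$ and makes the collection determining. By (5),
$$\widehat R_n\le C(\log n)^2(nN)^{-2/3}+C/n.$$
If $\nu<\nu'<\infty$, then $|l\alpha-a|\ge c|l|^{1-\nu'}$ for $l\neq0$. It follows that $N\ge c\eta^{-1/\nu'}=n^{1/(3\nu')-o(1)}$. Letting $\nu'\downarrow\nu$ proves the upper bound. For $\nu=\infty$, use $N\ge1$.

**Step 2: Lower bound.** Suppose that $a/b$ is reduced and that, for a small constant $c_1$,
$$|\alpha-a/b|\le c_1\eta_n,\qquad b\le n^{1/6+o(1)}.\tag{7}$$
Change the off-diagonal entries of $A$ to obtain $A'$ with angle parameter $a/b$. Then $\|\mu_{A'}-\mu_A\|_\infty\le\eta_n/2$, and the group of $A'$ has order $2b$.

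Use the norm of $A'$ and put $h=(2bn)^{-1/6}$. A nontrivial rotation in this group moves $v$ by at least $4|v|/b$, and a reflection moves $v$ by twice its distance from one of $b$ lines. The exceptional set in Lemma 6.5 thus has area $O(bh+b^2h^2)=o(1)$. That lemma gives
$$R_n\ge c(bn)^{-2/3}.\tag{8}$$

If $2<\nu'<\nu$, take infinitely many fractions with $|\alpha-a/b|\le b^{-\nu'}$, and put $n=\lfloor c_1^3b^{3\nu'}\rfloor$. Then (7) holds, and (8) gives $R_n\ge cn^{-2/3-2/(9\nu')}$ along this sequence. Let $\nu'\uparrow\nu$.

If $\nu=2$, then for each $n$ let $a/b$ be the first continued fraction convergent within $c_1\eta_n$ of $\alpha$. The preceding convergent $a'/b'$ satisfies
$$\max\{c_1\eta_n,\ (b')^{-2-o(1)}\}\le|\alpha-a'/b'|\le1/(bb').$$
Hence $b\le(b')^{1+o(1)}$ and $bb'\le Cn^{1/3}$, which gives (7). By (8), $R_n\ge n^{-7/9-o(1)}$ along the full sequence. ∎

### 5.4 Proof of Theorem 4.1

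For the lower bound, let $h=c_1n^{-1/(4+p)}$ with $c_1$ small. Let $\chi$ be smooth, equal to one on $\Omega$, and supported in $2\Omega$. Let $\psi\neq0$ be smooth, supported in $\Omega$, and odd in each coordinate. By (A3) and (A4), the functions
$$\mu_\pm(u)=\{1-\chi(u/h)\}\mu_A(u)\pm h^2\psi(u/h)$$
belong to $\mathcal F(A,\eta_n)$. Changing the sign of $u_i$ inside $[-h,h]^p$ exchanges them, so they have the same external laws. Their internal samples have divergence at most $Cnh^{4+p}\le1$. Inequality (13) below gives $R_n\ge ch^{4+p}$, which has order $1/n$.

For the upper bound, let $O_A$ be the group of linear isometries of $|\cdot|$. We use two known results.

1. An infinite irreducible closed subgroup of the orthogonal group that is topologically generated by reflections is the whole orthogonal group [8].
2. If a finite symmetric set generates a dense subgroup of a compact connected semisimple Lie group, then for some $C$ and all small $\gamma$, the words of length at most $\log^C(1/\gamma)$ form a $\gamma$-net. This is the Solovay–Kitaev theorem; see [13, Theorem 1.2 and Section 2.2] and [18].

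A subspace invariant under $T_i$ either contains $e_i$ or is orthogonal to it. Irreducibility of $A$ therefore implies that of $W$, and so $W$ is dense in $O_A$. Since $SO(p)$ is semisimple for $p\ge3$, the second result applies to the products $T_iT_j$. Multiplying by $T_1$ covers the other component of $O_A$.

Fix $\beta\in(0,1/2)$ and an integer $j_*\ge1$, and put $\gamma=\eta^{\beta/2}$ and $J=\lceil\log^C(1/\gamma)\rceil$. For each $Q\in O_A$, choose measurably a word $w(Q)$ of length at most $J$ with $\|w(Q)-Q\|\le\gamma$. We use the same symbol for a word and its product.

Let $\mu,\widetilde\mu\in\mathcal F(A,\eta)$ be compatible, and put $g=\widetilde\mu-\mu$. We shall prove that
$$|g(u)|\le J^2\delta+C\gamma^{j_*}\quad\text{for }u\in\Omega,\ |u|\ge\eta^{1/2-\beta}.\tag{9}$$
Constants may depend on $A,\beta,j_*$, but not on $u,\mu,\widetilde\mu$. On the remaining ball, $|g|\le2\eta$. Lemma 6.1 and (9) then give
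$$\widehat R_n\le C(\eta^{2+p/2-p\beta}+J^4n^{-2}+\gamma^{2j_*}).$$
Since $\eta^{2+p/2}=n^{-1+o(1)}$, the theorem follows by taking $\beta$ small and then $j_*$ large.

To prove (9), put $r=|u|$, so that $\sqrt\eta\le\gamma^2r$, and assume that $|g(u)|>J^2\delta$.

**Step 1: A base point whose chains avoid the mirrors.** Let $\Gamma$ be the union of $\partial\Omega$ and the $p$ mirrors, and let $\varrho=c_2r/J$. For $p\ge3$, a uniform point on the sphere of radius $r$ lies within $\varrho$ of a given hyperplane with probability at most $C\varrho/r$. For small $c_2$ and any $Q$, the chain of $w(Q)$ from a uniform point thus stays farther than $\varrho$ from $\Gamma$ with probability at least $2/3$.

By Fubini's theorem, there are $x_0$ with $|x_0|=r$ and a set $\mathcal Q\subset O_A$ of Haar measure at least $2/3$ such that the chains of $w(Q)$ from $x_0$, for $Q\in\mathcal Q$, stay farther than $\varrho$ from $\Gamma$. Call these the *good chains*.

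**Step 2: Moving to the base point.** Take $Q\in O_A$ with $Qu=x_0$. Apply $w(Q)$ to $u$, but omit a reflection $T_i$ whenever the current point has $|t_i|<J\sqrt\eta/c_0$. The resulting chain is admissible. Each omission changes the endpoint by $O(J\sqrt\eta)$, so the chain ends within $\gamma r+O(J^2\sqrt\eta)$ of $x_0$. Lemma 6.3 gives $x\in\Omega$ with
$$|x-x_0|\le2\gamma r,\qquad|g(x)|\ge|g(u)|/4.\tag{10}$$

For $Q\in\mathcal Q$, the chain of $w(Q)$ from $x$ has cost $O(J^2\gamma^2)$ and is admissible. Lemma 6.3, applied to its initial parts, shows that all its points are within $O(\sqrt\eta)$ of $\Omega$. The good chains are therefore within $3\gamma r<\varrho$ of $\Omega$, and hence lie inside $\Omega$.

**Step 3: Nonlinear words.** Let $G\in O_A$ satisfy $|Gx_0-x_0|\le100\gamma r$. Since $\mathcal Q$ has measure greater than $1/2$, there are $Q,Q'\in\mathcal Q$ with $Q=Q'G$. Call $w(Q')^{-1}w(Q)$ a *basic word* for $G$. It is within $2\gamma$ of $G$, and its reverse is a basic word for $G^{-1}$. Its chain from $x_0$ follows one good chain and returns along another, up to an error $O(\gamma r)$.

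Let $w$ be a concatenation of a bounded number of basic words. Replace each $T_i$ in $w$ by the chord map $\Phi_i$ of Lemma 6.6. Call the resulting map $\Psi$ a *composite* with *linear part* $w$.

There are $O(J)$ steps, each with position error $O(\eta/\varrho)$ and derivative error $O(\sqrt\eta/\varrho)$. By induction along the word, Lemma 6.6 applies with margin $\varrho/2$ at every step, for every starting point $y$ with $|y-x_0|\le\varrho/4$. On that ball,
$$\mu\circ\Psi=\mu,\qquad|\Psi y-wy|\le\gamma r,\qquad\|D\Psi(y)-w\|\le\gamma.\tag{11}$$
The reversed word gives $\Psi^{-1}$ on the ball of radius $\varrho/8$.

Since $|g(x)|>J^2\delta/4$, inequality (14) shows that $g$ changes sign at each step from $x$ and stays above $4\delta$ in absolute value. Thus
$$g(x)g(\Psi x)<0\quad\text{if }\det w=-1.\tag{12}$$

Let $V=x_0^\perp$, and let $O_0$ be the stabilizer of $x_0$ in $O_A$. By (3) and $\mu(\Psi x)=\mu(x)$, the component of $\Psi x-x$ orthogonal to $V$ is $O(\gamma|\Psi x-x|)$.

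**Step 4: Increasing the precision.** For each fixed $j\ge1$ we prove the following statement, with some $d_j>0$ of order $\gamma^jr$.

$(P_j)$ *For each $G\in O_0$ and $\tau\in V$ with $|\tau|\le10d_j$, some composite $\Psi$ of at most $7^{j-1}$ basic words has linear part $G+O(\gamma)$ and satisfies $|\Psi x-x-\tau|\le d_j$.*

For $j=1$, take $d_1=10\gamma r$. Let $G_\tau$ rotate $x_0$ toward $\tau$ through the angle $|\tau|/r$, and use a basic word for $G_\tau G$. By (10) and (11), the error is at most $7\gamma r+|\tau|^2/r\le d_1$.

Assume $(P_j)$ and write $d=d_j$. Let $\Psi_G$ be the composite for $(G,0)$, and let $\Sigma$ be the composite for $(I,\tau_0)$ with $|\tau_0|=10d$. The projection $\sigma$ of $\Sigma x-x$ on $V$ satisfies $8d\le|\sigma|\le11d$. By (11), for $|y-x|=O(d)$,
$$\Sigma y=y+\sigma+O(\gamma d),\qquad\Psi_G\Sigma\Psi_G^{-1}y=y+G\sigma+O(\gamma d).$$

Take $G\in O_0$ and $\tau\in V$ with $|\tau|\le d$, and let $\tau'$ be the projection of $\Psi_Gx-x$ on $V$. Then $|\tau-\tau'|\le2|\sigma|$. Because $\dim V\ge2$, there are $G_1,G_2\in O_0$ with $G_1\sigma+G_2\sigma=\tau-\tau'$. The composite
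$$(\Psi_{G_1}\Sigma\Psi_{G_1}^{-1})(\Psi_{G_2}\Sigma\Psi_{G_2}^{-1})\Psi_G$$
has linear part $G+O(\gamma)$ and sends $x$ to $x+\tau+O(\gamma d)$. This proves $(P_{j+1})$ with $d_{j+1}=C\gamma d$, since $10d_{j+1}\le d$ for large $n$.

Finally, apply $(P_{j_*})$ with $\tau=0$ and $\det G=-1$. The linear part is orthogonal and close to $G$, so its determinant is $-1$. By (12),
$$|g(x)|\le|g(x)-g(\Psi x)|\le Cd_{j_*}.$$
Together with (10), this proves (9). ∎

## 6 Some Lemmas

**Lemma 6.1.** *Assume (A1)–(A5) and $\mu\in\mathcal F(A,\eta_n)$. With probability at least $1-2n^{-2}$, the set $\mathcal C$ contains a function within $1/n$ of $\mu$, and the members of $\mathcal C\cup\{\mu\}$ belong to $\mathcal F(A,\eta)$ and are pairwise compatible.*

*Proof.* Let $h$ be the side of the cubes used for $\widehat\mu_0$. The bias is $O(h^2)$, and each cube carries $p+1$ orthonormal basis functions bounded by $Ch^{-p/2}$. By Bernstein's inequality, all coefficient errors are at most $C\sqrt{\log n/n}$ with probability at least $1-n^{-2}$. Then $\|\widehat\mu_0-\mu\|_\infty\le\zeta_n/2$.

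By Hoeffding's inequality and (A5), $\mu$ satisfies (2) with tolerance $1/(2L)$, except with probability $CL^pe^{-cn}$. On these two events the nearest point of $\mathcal F_n$ to $\mu$ belongs to $\mathcal C$, and $\mathcal C\subset\mathcal F(A,\eta)$.

Suppose that $f,\widetilde f\in\mathcal C\cup\{\mu\}$ are incompatible in direction $i$. Write their rearrangements as $f^*(x,s)$ and $\widetilde f^*(x,s)$, where $x$ is the value of $X^{(i)}$. These are $M$-Lipschitz in $x$, because rearrangement contracts the supremum norm. They are $M$-Lipschitz in $s$, because rearrangement on an interval does not increase a Lipschitz constant.

We may assume that $\widetilde f^*(x_0,s_0)-f^*(x_0,s_0)>\delta$. Let $y_0$ be the midpoint of these two values. For $(x,s)$ within $c\delta$ of $(x_0,s_0)$ in each coordinate, $\widetilde f^*\ge y_0+\delta/4$ and $f^*\le y_0-\delta/4$.

Let $\chi$ increase smoothly from 0 to 1 on $[y_0-\delta/4,y_0+\delta/4]$. For such $x$, monotonicity in $s$ gives $\chi(\widetilde f^*)\ge\chi(f^*)$ for all $s$, with difference one on an interval of length at least $c\delta$. Put $F(y,x)=\chi(y)\psi(x)$, where $\psi\ge0$ is a smooth bump of height one and radius $c\delta$ at $x_0$. Then
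$$EF\{\widetilde f(U),X^{(i)}\}-EF\{f(U),X^{(i)}\}\ge c\delta^p.$$

Cut $F$ off smoothly for $y>M+1$ and extend it with period $8M$ in each variable. Its Fourier coefficients are $O\{\delta^{-p-1}(1+\|\omega\|_\infty)^{-p-1}\}$. Using (2) for $\|\omega\|_\infty\le L$ and summing the tail, the same difference is at most $C\delta^{-p-1}/L=C\delta^{p+1}$. This is a contradiction for large $n$. ∎

In Lemmas 6.2, 6.3 and 6.6, the functions $\mu,\widetilde\mu\in\mathcal F(A,\eta)$ are compatible and $g=\widetilde\mu-\mu$.

**Lemma 6.2.** *There is $K=K(p,\lambda,M)$ with the following property. Let $i\le k$, $u\in\Omega$, $t=|t_i(u)|\ge2K\sqrt\eta$ and $g(u)>\delta$. Then some $u^*\in\Omega\cap(u+\mathbb Re_i)$ satisfies $\mu(u^*)=\mu(u)$ and*
$$|u^*-T_iu|\le K\eta/t,\qquad-g(u^*)\ge(1-K\sqrt\eta/t)g(u)-2\delta.$$

*Proof.* Parametrize the segment of $\Omega$ through $u$ by $z=\pm t_i(\cdot)\in I$, so that $u$ has $z=t$ and $T_iu$ has $z=-t$. On this line, $\mu_A$ is a constant plus $A_{ii}z^2$. Put $y=\mu(u)$ and $\ell=5\lambda\eta/t$. For large $K$, we have $\ell\le\sqrt\eta\le t/2$.

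Both $\mu$ and $\widetilde\mu$ are below $y$ when $|z|\le t-\ell$. Both exceed $y+2\eta>y+\delta$ when $|z|\ge t+\ell$. By (3), both increase on $I_+=I\cap[t-\ell,t+\ell]$ and decrease on $I_-=I\cap[-t-\ell,-t+\ell]$. Their absolute slopes there lie between $\sigma_-$ and $\sigma_+$, where $\sigma_\pm=2A_{ii}t\pm C\sqrt\eta$.

Let $a$ be the smallest point of $I$ such that $\mu\le y$ on $[a,t]$. By compatibility, $\{\widetilde\mu\le y+\delta\}$ is nonempty and has length at least $t-a$. Let $\widetilde a$ and $\widetilde b$ be its minimum and maximum. Since $\widetilde\mu(t)>y+\delta$, we have $t-\ell\le\widetilde b<t$. Therefore
$$a-\widetilde a\ge t-\widetilde b\ge\{g(u)-\delta\}/\sigma_+>0.$$

In particular, $a$ is not the left endpoint of $I$. Hence $\mu(a)=y$ and $a\le-t+\ell$. Also $\widetilde a\ge-t-\ell$, so both $a$ and $\widetilde a$ lie in $I_-$. Consequently
$$\widetilde\mu(a)\le y+\delta-(\sigma_-/\sigma_+)\{g(u)-\delta\}.$$
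The point $u^*$ with $z=a$ has the stated properties. ∎

**Lemma 6.3.** *Let $v_0,\dots,v_J$ be admissible. Let $u\in\Omega$ satisfy $|u-v_0|\le C_1\sqrt\eta$ and $|g(u)|>8(J+1)\delta$. Then some $u^*\in\Omega$ satisfies $|u^*-v_J|\le2C_1\sqrt\eta$ and $|g(u^*)|\ge|g(u)|/4$.*

*Proof.* Let $\kappa_j$ be the cost of the first $j$ steps. Starting from $u_0=u$, we construct $u_j\in\Omega$ with
$$|u_j-v_j|\le(C_1+2K\kappa_j)\sqrt\eta,\qquad|g(u_j)|\ge(1-2K\kappa_j)|g(u)|-2j\delta.$$
For small $c_0$, these inequalities imply $|g(u_j)|\ge|g(u)|/4>\delta$ and, for $j<J$,
$$|t_{i_{j+1}}(u_j)|\ge|t_{i_{j+1}}(v_j)|/2\ge2K\sqrt\eta.$$
Lemma 6.2, with the two functions exchanged if $g(u_j)<0$, then gives $u_{j+1}$. The inequalities persist because $T_{i_{j+1}}$ is an isometry. Take $u^*=u_J$. ∎

**Lemma 6.4.** *Under (A1)–(A5), inequality (5) holds for every determining collection $\mathcal S$, with $C$ depending only on $p,\lambda,M$ and the error law.*

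*Proof.* Work on the event in Lemma 6.1, whose complement contributes $O(n^{-2})$ to the risk. By (4), admissible chains from $\Omega$ have $8(J+1)\delta<n^{-1/2}$. By Lemma 6.3, two members of $\mathcal C$ at distance at least $s\ge n^{-1/2}$ differ by at least $s/4$ at a point of $\Omega$ within $2C_1\sqrt\eta$ of $\mathcal S$. Such points are covered by $C\operatorname{vol}(\mathcal S)\eta^{-p/2}$ closed cells of $\Omega$.

Rescale one cell to the unit cube. By (3), the functions $(f-\mu_A)/\eta$ then have uniformly bounded values, gradients and gradient Lipschitz constants. Such a class has supremum-norm entropy $O(a^{-p/2})$ at radius $a$ [12]. Taking $a=s/(10\eta)$ and summing over the cells gives $\log|\mathcal C_s|\le C\operatorname{vol}(\mathcal S)s^{-p/2}$. Hence
$$\widehat s\le C\{\operatorname{vol}(\mathcal S)/n\}^{2/(4+p)}+n^{-1/2}.$$

Condition on $\mathcal C$. The variable $\Delta_f=\{Y-f(U)\}^2-\epsilon^2$ has mean $\|f-\mu\|_2^2$, and $E|\Delta_f|^l\le l!\,C^l\|f-\mu\|_2^2$ for $l\ge2$. Apply Bernstein's inequality to its average over the second half of the internal sample. With probability at least $1-2e^{-z}$, simultaneously for $f\in\mathcal C_{\widehat s}$, this average differs from its mean by at most
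$$\tfrac12\|f-\mu\|_2^2+C(z+\log|\mathcal C_{\widehat s}|)/n.$$
Some such $f$ is within $\widehat s+1/n$ of $\mu$. Comparing $\widehat\mu$ with this $f$ and integrating in $z$ bounds the conditional risk by $C\widehat s^{\,2}$. ∎

We use Assouad's lemma [17, Chapter 2] in the following form. Suppose that the functions $f+\sum_j\sigma_jg_j$, $\sigma_j=\pm1$, belong to $\mathcal F(A,\eta_n)$ and that the $g_j$ have disjoint supports. If changing one sign changes the law of the data by Kullback–Leibler divergence at most one, then
$$R_n\ge c\sum_j\|g_j\|_2^2.\tag{13}$$

**Lemma 6.5.** *Assume (A1)–(A4). Let $A'$ be symmetric with eigenvalues in $[1/(2\lambda),2\lambda]$ and $\|\mu_{A'}-\mu_A\|_\infty\le\eta_n/2$. Suppose that its group $W'$ is finite, and put $h=(n|W'|)^{-1/(4+p)}$. In the norm of $A'$, suppose that at least half of the ball $\{|v|\le(8\lambda)^{-1/2}\}$ consists of points with $|wv-v|>2h$ for all $w\in W'\setminus\{I\}$. Then $R_n\ge ch^4$ for large $n$ and every $m\le\infty$, where $c$ does not depend on $A'$.*

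*Proof.* Use the norm and reflections of $A'$. The set of points in the hypothesis is invariant under $W'$. Choose in it a maximal family of orbits $W'v_j$ whose points are pairwise more than $2h$ apart. The closed balls of radius $2h$ about these points cover the set, so there are at least $ch^{-p}$ points. The balls of radius $h$ are disjoint and lie in $\Omega$.

Let $\psi$ be smooth, with $\psi(0)=1$ and $\psi=0$ on $[1,\infty)$. For a small constant $\kappa$, put
$$g_j(u)=\kappa h^2\sum_{w\in W'}\det(w)\,\psi(|u-wv_j|^2/h^2),\qquad\mu_\sigma=\mu_{A'}+\sum_j\sigma_jg_j.$$
Since $h^2\le\eta_n$, all $\mu_\sigma$ belong to $\mathcal F(A,\eta_n)$. Moreover, $g_j\circ T_i=-g_j$ for $i\le k$.

Fix $i\le k$ and $\sigma$. Let $\Theta$ equal $T_i$ on the balls of the orbits with $\sigma_j=-1$, and the identity elsewhere. Then $\Theta$ preserves the uniform law on $\Omega$, leaves $X^{(i)}$ unchanged, and satisfies $\mu_\sigma=\mu_{(1,\dots,1)}\circ\Theta$. Hence the law of $(Y,X^{(i)})$ is exactly the same for every $\sigma$.

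Changing one sign gives internal divergence at most $Cn\|g_j\|_2^2\le C'\kappa^2n|W'|h^{4+p}\le1$. Since $\sum_j\|g_j\|_2^2\ge ch^4$, the result follows from (13). ∎

**Lemma 6.6.** *Let $i\le k$, and let $\varrho/\sqrt\eta$ exceed a large constant. Suppose that $u$ and $T_iu$ lie in $\Omega$, farther than $\varrho$ from $\partial\Omega$ and from $\{t_i=0\}$. Then exactly one other point $\Phi_iu$ of $\Omega\cap(u+\mathbb Re_i)$ satisfies $\mu(\Phi_iu)=\mu(u)$. The map $\Phi_i$ is $C^1$, is its own inverse wherever the composition is defined, and satisfies*
$$|\Phi_iu-T_iu|\le C\eta/\varrho,\qquad\|D\Phi_i(u)-T_i\|\le C\sqrt\eta/\varrho.$$
*If $|g(u)|>4\delta$, then*
$$-\operatorname{sgn}\{g(u)\}\,g(\Phi_iu)\ge(1-C\sqrt\eta/\varrho)|g(u)|-2\delta.\tag{14}$$

*Proof.* Use the notation in the proof of Lemma 6.2. The value $\mu(u)$ can be attained only on $I_+$ and $I_-$, where $\mu$ is strictly monotone, and now $I_-=[-t-\ell,-t+\ell]$. This gives existence, uniqueness, the inverse property and the first bound.

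Write $\Phi_iu=u+s(u)e_i$. By the implicit function theorem and (3),
$$\nabla s(u)=\frac{\nabla\mu(u)-\nabla\mu(\Phi_iu)}{\partial_i\mu(\Phi_iu)}=\frac{4t_i(u)Ae_i+O(\sqrt\eta)}{-2A_{ii}t_i(u)+O(\sqrt\eta)}=-2\nabla t_i+O(\sqrt\eta/\varrho),$$
which gives the second bound.

For $g(u)>4\delta$, inequality (14) is Lemma 6.2. For $g(u)<-4\delta$, that lemma with the two functions exchanged gives a point $\widetilde u$ of $I_-$ with $\widetilde\mu(\widetilde u)=\widetilde\mu(u)$ and
$$g(\widetilde u)\ge(1-C\sqrt\eta/\varrho)|g(u)|-2\delta\ge0.$$
Then $\mu(\Phi_iu)-\mu(\widetilde u)=g(\widetilde u)+|g(u)|$. On $I_-$ we have $|\partial_i\mu|\ge c\varrho$ and $|\partial_ig|\le C\sqrt\eta$, so
$$|g(\Phi_iu)-g(\widetilde u)|\le C(\sqrt\eta/\varrho)\{g(\widetilde u)+|g(u)|\}.$$
The last two displays give (14). ∎
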